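# A Projection Method with the Optimal Monotone Rate for Smooth Nondegenerate Pseudomonotone Equations and Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract:** Projection methods still converge when monotonicity is relaxed to pseudomonotonicity, but their known rates are much slower. Using derivatives up to order $p-1$, a residual $\epsilon$ is known to be attainable in $O(\epsilon^{-2/p})$ evaluations for pseudomonotone maps, against the optimal $O(\epsilon^{-2/(3p-1)})$ for monotone maps. We close this gap for pseudomonotone maps on $\mathbb R^n$ that have bounded derivatives of orders $1,2,3$ and $p$ and are nondegenerate. Nondegeneracy means only that the map and its Jacobian are never both small at a feasible point, so the Jacobian may have rank one. A projection method then solves variational inequalities and unconstrained equations in $O(\epsilon^{-2/(3p-1)})$ evaluations, independently of $n$. For $p\ge3$ and deterministic methods, we prove that this exponent is optimal, that it is unattainable if pseudomonotonicity is weakened to the Minty condition, and that it is unattainable if nondegeneracy is dropped. For convex constrained equations, the Newton version needs $O(\epsilon^{-4/5})$ evaluations when the map is nondegenerate on a ball around the starting point, and $O(\epsilon^{-1})$ without nondegeneracy. Only evaluations are counted, not the cost of the model subproblems.

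**Keywords:** pseudomonotone map; projection method; nonlinear equations; variational inequalities; higher-order methods; evaluation complexity

**MSC:** 47H05; 65H10; 65K15; 90C33; 90C60

## 1. Introduction

Let $\Omega:\mathbb R^n\to\mathbb R^n$ be continuously differentiable with Jacobian $J$, and let $E\subset\mathbb R^n$ be nonempty, closed and convex. We study the system

$$\Omega(x)=0,\qquad x\in E, \tag{1}$$

and the variational inequality

$$0\in A_E(x):=\Omega(x)+N_E(x), \tag{2}$$

where $N_E$ is the normal cone. A point $x\in E$ is an *$\epsilon$-solution* of (1) if $\|\Omega(x)\|\le\epsilon$, and of (2) if some $g\in A_E(x)$ has $\|g\|\le\epsilon$. The two problems coincide when $E=\mathbb R^n$.

The hyperplane projection technique of Solodov and Svaiter [2] is a standard tool for (1) when $\Omega$ is monotone. Sulaiman et al. [1] showed that their derivative-free projection method converges when $\Omega$ is Lipschitz and merely *pseudomonotone*. In the sense of Karamardian [3], this means

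$$\langle\Omega(y),x-y\rangle\ge0\ \Longrightarrow\ \langle\Omega(x),x-y\rangle\ge0\qquad\text{for all }x,y\in\mathbb R^n. \tag{3}$$

Their proof uses (3) only with $y$ equal to a solution $x^*$. That special case is the *Minty condition* $\langle\Omega(x),x-x^*\rangle\ge0$. Two questions arise. How much speed is lost in passing from monotone to pseudomonotone maps? And can an algorithm extract more from (3) than the Minty condition?

We measure speed in evaluations. For a method of order $p$, one evaluation returns $\Omega(x),\dots,D^{p-1}\Omega(x)$. Thus $p=1$ corresponds to derivative-free methods and $p=2$ to Newton methods.

The monotone case is now understood. Yoon and Ryu [4] obtained the optimal bound $O(\epsilon^{-1})$ for $p=1$. After the Newton method of Monteiro and Svaiter [5] and several improvements, three concurrent papers [6–8] showed that the optimal exponent for (2) is $2/(3p-1)$ when $D^{p-1}\Omega$ is Lipschitz. For pseudomonotone maps, the best published dimension-free bound that we know is $O(\epsilon^{-2/p})$, proved by Lin and Jordan [9] under the Minty condition; see also [10]. First-order acceleration is available for negatively comonotone maps [11], which form a different class.

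We answer both questions for smooth maps that are *nondegenerate*, in the sense that $\max\{\|\Omega(x)\|,\|J(x)\|\}$ is bounded away from zero on $E$. This involves the largest singular value of $J$, so it allows singular Jacobians and nonisolated solutions. For pseudomonotone maps with bounded derivatives of orders $1,2,3$ and $p$, our contributions are the following.

- Nondegeneracy implies $\langle J(x)w,w\rangle\ge-\kappa|\langle\Omega(x),w\rangle|\,\|w\|$ with an explicit constant $\kappa$ that stays bounded near the zeros of $\Omega$ (Lemma 1).
- For nondegenerate maps, a projection method solves (2) in $O(\epsilon^{-2/(3p-1)})$ evaluations (Theorem 1). The exponent falls from $1$ to $2/5$ for $p=2$, and from $2/3$ to $1/4$ for $p=3$.
- For $p\ge3$, this is optimal among deterministic methods. With the same smoothness and nondegeneracy but only the Minty condition, such methods need order $\epsilon^{-2/p}$ evaluations (Theorem 2(a,b)).
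- For $p\ge3$ and without nondegeneracy, deterministic methods need at least order $\epsilon^{-2/(3p-2)}/\log^2(1/\epsilon)$ evaluations. The full pseudomonotone class is therefore strictly harder than the monotone class (Theorem 2(c)).
- Problem (1) can be solved in $O(\epsilon^{-4/(3p-1)})$ evaluations if $\Omega$ is nondegenerate on a suitable ball. For $p=2$, it can be solved in $O(\epsilon^{-1})$ evaluations without nondegeneracy (Theorems 3 and 4).

Section 2 presents the method and Section 3 analyses it. Section 4 constructs the worst-case problems, Section 5 treats (1), and Section 6 concludes. Throughout, $\mathbb B(x,r)$ is a closed Euclidean ball, derivatives carry operator norms, and $c,C>0$ denote constants depending only on $p$.

## 2. Motivation and Proposed Method

Taking $x=y+tw$ in (3) and letting $t\downarrow0$ gives the classical condition [12–14]

$$\langle\Omega(y),w\rangle=0\ \Longrightarrow\ \langle J(y)w,w\rangle\ge0. \tag{4}$$

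It controls $J(y)$ on a single hyperplane. Near a zero of $\Omega$, however, this hyperplane turns quickly, and the conditions at neighbouring points can be combined.

For example, let $\Omega(u,t)=(F(u),t)$ with $t\in\mathbb R$. Applying (4) to the direction $(w,-\langle F(u),w\rangle/t)$ gives
$$\langle F'(u)w,w\rangle\ge-\langle F(u),w\rangle^2/t^2.$$
Letting $t\to\infty$ shows that $F$ is monotone. Such effects are known for separable functions and operators [15,16]. We show that one nonzero singular value has a similar effect without separability. It yields

$$\langle J(x)w,w\rangle\ge-\kappa\,|\langle\Omega(x),w\rangle|\,\|w\|\qquad\text{for all }w\in\mathbb R^n. \tag{5}$$

Under (5), the failure of monotonicity is proportional to the residual. Our method keeps the residual proportional to a regularization parameter, so that the regularization always absorbs this failure.

Let $L_j>0$ denote a Lipschitz constant of $D^{j-1}\Omega$. The Taylor polynomial $\Omega_y$ of degree $p-1$ at $y$ satisfies $\|\Omega(z)-\Omega_y(z)\|\le L_p\|z-y\|^p$. Let $K$ be closed and convex, and let $\Lambda(z)=\nu z-a$ with $\nu\ge0$. A *tensor step* from $y\in K$ finds $z\in K$ with

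$$0\in\Omega_y(z)+\Lambda(z)+2L_p\|z-y\|^{p-1}(z-y)+N_K(z). \tag{6}$$

Such a point exists because the single-valued part of (6) is continuous and coercive [17, Section 2.2]. The step returns $z$ and
$$\xi=\Omega(z)-\Omega_y(z)-2L_p\|z-y\|^{p-1}(z-y)\ \in\ A_K(z)+\Lambda(z).$$
It costs two evaluations, and $\|\xi\|\le3L_p\|z-y\|^p$. If $z\ne y$, then

$$\|\xi-\sigma(y-z)\|\le\tfrac{\sigma}{2}\|y-z\|\qquad\text{for some }\sigma>0. \tag{7}$$

With $P_K$ the Euclidean projection, the hyperplane projection of [2,18] is
$$\Pi_K(y,z,\xi)=P_K\Big(y-\frac{\langle\xi,y-z\rangle}{\|\xi\|^2}\,\xi\Big).$$

---

**Algorithm 1:** Basic projection method.

**Input:** $K$ and $\Lambda$ as above, $y\in K$, and a tolerance $\zeta>0$.

**Step 1:** Compute a tensor step $(z,\xi)$ from $y$. If $\|\xi\|\le\zeta$, return $(z,\xi)$.

**Step 2:** Replace $y$ by $\Pi_K(y,z,\xi)$ and go to Step 1.

---

Algorithm 1 has the known rate $O(\zeta^{-2/p})$. The proposed method calls it only from points close to the solution of a subproblem.

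---

**Algorithm 2:** Regularized projection method.

**Input:** $x_0\in E$, a radius $s>0$, and a tolerance $\epsilon>0$. Set $\alpha=2/(3p-1)$, $\mu_0=3L_ps^{p-1}$ and $k=0$.

**Step 1:** Compute a tensor step $(z,g)$ from $x_k$ with $K=E$ and $\Lambda=0$. Set $K_k=E\cap\mathbb B(x_k,10s)$ and $\mu=2\mu_0$.

**Step 2:** If $\|z-x_k\|>s$, go to Step 4. Otherwise, if $\|g\|\le\epsilon$, return $z$.

**Step 3:** Halve $\mu$, and then set
$$M=2(\mu_0/\mu)^\alpha,\qquad\lambda=M\mu,\qquad\zeta=\frac{\mu s}{4\sqrt M},\qquad h=g+\mu(z-x_k).$$
While $\|h\|>\mu s/2$, do the following.

- Run Algorithm 1 on $K_k$ with $\Lambda(\cdot)=\mu(\cdot-x_k)+\lambda(\cdot-z)$, starting point $P_{K_k}(z-h/\lambda)$ and tolerance $\zeta$. Let $(z^+,\xi)$ be its output.
- Set $h^+=\xi+\lambda(z-z^+)$ and replace $(z,h)$ by $(z^+,h^+)$.

When the loop ends, set $g=h-\mu(z-x_k)$ and go to Step 2.

**Step 4:** Set $x_{k+1}=\Pi_E(x_k,z,g)$, increase $k$ by one, and go to Step 1.

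---

Starting each proximal subproblem at a predicted point, and summing the squared prediction errors, is the mechanism of the optimal monotone methods in [7,8]. The estimate of $\|h^+\|$ below is of the kind used for the extragradient method in [19]. The new ingredient is (5), together with a localization that makes these arguments valid without monotonicity.

## 3. Convergence Analysis

**Assumption 1.**

*(A1) $\Omega$ satisfies (3).*

*(A2) For $j\in\{1,2,3,p\}$, the derivative $D^{j-1}\Omega$ exists and is $L_j$-Lipschitz on $\mathbb R^n$.*

*(A3) Problem (2) has a solution $x^*$ with $\|x_0-x^*\|\le R$, where $R>0$.*

*(A4) There is $\tau>0$ such that $\max\{\|\Omega(x)\|,\|J(x)\|\}\ge\tau$ for all $x\in E$.*

For compact $E$, (A4) says precisely that no zero of $\Omega$ in $E$ has the zero matrix as its Jacobian.

The first lemma is the key to the analysis. Part (i) is elementary. Part (ii) uses a multiplier argument in the spirit of the S-lemma [20].

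**Lemma 1.** *Suppose that (A1) and (A2) hold, and let $x\in\mathbb R^n$.*

*(i) If $\Omega(x)\ne0$, then (5) holds at $x$ with $\kappa=2\|J(x)\|/\|\Omega(x)\|$.*

*(ii) If $J(x)\neq0$, then (5) holds at $x$ with*
$$\kappa=60\max\Big\{\frac{L_2}{\|J(x)\|},\ \sqrt{\frac{L_3}{\|J(x)\|}}\Big\}.$$

*Consequently, under (A4), inequality (5) holds throughout $E$ with*

$$\kappa=\max\big\{2,\ 60L_2/\tau,\ 60\sqrt{L_3/\tau}\big\}. \tag{8}$$

**Proof of Lemma 1.** (i) Write $w=w_0+av$, where $v=\Omega(x)/\|\Omega(x)\|$ and $w_0\perp v$. With $J=J(x)$, condition (4) gives
$$\langle Jw,w\rangle=\langle Jw_0,w_0\rangle+a\langle Jw,v\rangle+a\langle Jv,w_0\rangle\ge-2|a|\,\|J\|\,\|w\|.$$
Since $a=\langle\Omega(x),w\rangle/\|\Omega(x)\|$, this is the claim.

(ii) Let $\ell=60/\kappa$ and replace $\Omega$ by $y\mapsto\Omega(x+\ell y)/(\ell\|J(x)\|)$. We may then assume that
$$x=0,\qquad\|J(0)\|=1,\qquad L_2\le1,\qquad L_3\le1,$$
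and we must prove (5) with $\kappa=60$. By (i), we may assume $\|\Omega(0)\|\le1/30$. By (4), homogeneity and a change of sign, we may also assume $\|w\|=1$ and $\langle\Omega(0),w\rangle>0$.

Choose unit vectors $e,f$ with $J(0)e=f$. For $|t|\le1/3$, define
$$w_t=w-10tf,\qquad\beta(t)=\langle\Omega(te),w_t\rangle,\qquad q(t)=\langle J(te)w_t,w_t\rangle.$$
On this interval, $\|w_t\|\le13/3$, $\|J(te)\|\le4/3$ and $\langle J(te)e,f\rangle\ge2/3$. Hence
$$\beta''(t)=\langle D^2\Omega(te)[e,e],w_t\rangle-20\langle J(te)e,f\rangle\le\tfrac{13}3-\tfrac{40}3=-9.$$
We also have $0<\beta(0)\le1/30$ and $|\beta'(0)|=|\langle f,w\rangle-10\langle\Omega(0),f\rangle|\le4/3$. Therefore
$$\beta(\pm\tfrac13)\le\tfrac1{30}+\tfrac49-\tfrac12<0.$$
So $\beta$ has zeros $t_-<0<t_+$ in the interval, and (4) gives $q(t_\pm)\ge0$.

The function $q'$ is Lipschitz. The first two derivatives of $t\mapsto J(te)$ have norm at most $1$ almost everywhere. Thus, almost everywhere,
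$$q''(t)\le\big(\tfrac{13}3\big)^2+4\cdot10\cdot\tfrac{13}3+2\cdot100\cdot\tfrac43<459=51\cdot9.$$
It follows that $q+51\beta$ is concave. It is nonnegative at $t_-$ and $t_+$, and hence at $0$. This gives $\langle J(0)w,w\rangle\ge-51\langle\Omega(0),w\rangle$, as required.

For (8), use (ii) where $\|J(x)\|\ge\tau$ and (i) elsewhere. □

The next lemma integrates (5) and includes the normal cone. Its error term involves only one of the two residuals.

**Lemma 2.** *Suppose that (5) holds on a compact convex set $K$ with $\kappa\operatorname{diam}K\le1$. Then, for all $g\in A_K(z)$ and $g'\in A_K(z')$,*

$$\langle g'-g,z'-z\rangle\ge-2\kappa\|g\|\,\|z'-z\|^2. \tag{9}$$

**Proof of Lemma 2.** Put $w=z'-z$, $\gamma=\kappa\|w\|\le1$, $b=\langle g,w\rangle$ and $\phi(t)=\langle\Omega(z+tw),w\rangle$. The definition of the normal cone gives $\phi(0)\ge b$ and $\phi(1)\le\langle g',w\rangle$. By (5), $\phi'\ge-\gamma|\phi|$ on $[0,1]$. Comparison with the solution of $y'=-\gamma|y|$, $y(0)=b$, yields
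$$\phi(1)\ge b\,e^{-\gamma\operatorname{sign}b}\ge b-(e^\gamma-1)|b|\ge b-2\gamma|b|.$$
Since $|b|\le\|g\|\|w\|$, inequality (9) follows. □

The following estimates are standard.

**Lemma 3.** *Let $K$ be closed and convex, and let $\bar z\in K$.*

*(i) If $y\ne z$, condition (7) holds, and $\langle\xi,z-\bar z\rangle\ge0$, then*
$$\|\Pi_K(y,z,\xi)-\bar z\|^2\le\|y-\bar z\|^2-\tfrac34\|y-z\|^2.$$

*(ii) Suppose that (A2) holds and that $\langle\xi,z-\bar z\rangle\ge0$ whenever $\xi\in A_K(z)+\Lambda(z)$. Then Algorithm 1, started at $y$, takes at most $1+4\|y-\bar z\|^2/(3r^2)$ tensor steps, where $r=(\zeta/(3L_p))^{1/p}$.*

**Proof of Lemma 3.** By (7), the angle between $\xi$ and $y-z$ is at most $\pi/6$. With $\hat\xi=\xi/\|\xi\|$, we get $t:=\langle\hat\xi,y-z\rangle\ge\frac{\sqrt3}2\|y-z\|$. Since $\langle\hat\xi,y-\bar z\rangle\ge t$,
$$\|y-t\hat\xi-\bar z\|^2\le\|y-\bar z\|^2-t^2.$$
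Nonexpansiveness of $P_K$ gives (i).

In (ii), every step that does not terminate has $\|\xi\|>\zeta$, and hence $\|y-z\|>r$. By (i), it reduces $\|y-\bar z\|^2$ by at least $3r^2/4$. □

We now bound the cost of one execution of Step 3.

**Lemma 4.** *Suppose that (A2) holds and that (5) holds on $K_k$ with $44\kappa s\le1$. Suppose that the loop in Step 3 is entered with $g\in A_E(z)$, $\|z-x_k\|\le s$ and $\|h\|\le2\mu s$. Then Step 3 takes at most $128M$ tensor steps and ends with*
$$g\in A_E(z),\qquad\|g+\mu(z-x_k)\|\le\mu s/2.$$

**Proof of Lemma 4.** Let $G(z)=A_{K_k}(z)+\mu(z-x_k)$, and note that $A_{K_k}(z)=A_E(z)$ when $\|z-x_k\|<10s$. Call a pair $(z,h)$ *small* if $h\in G(z)$ and $\|h\|\le2\mu s$. The entering pair $(z_0,h_0)$ is small, and $\|h_0-\mu(z_0-x_k)\|\le3\mu s$.

*Small pairs are monotone against all pairs.* Lemma 2 applies on $K_k$, whose diameter is at most $20s$. For any small pair $(z,h)$, it gives
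$$4\mu s\|z-z_0\|\ge\langle h-h_0,z-z_0\rangle\ge\mu(1-6\kappa s)\|z-z_0\|^2\ge\tfrac\mu2\|z-z_0\|^2.$$
Hence $\|z-x_k\|\le9s$ and $\|h-\mu(z-x_k)\|\le11\mu s$. Apply Lemma 2 again, now based at $z$. Since $22\kappa s\le1/2$,

$$\langle h'-h,z'-z\rangle\ge\tfrac\mu2\|z'-z\|^2\qquad\text{for every small }(z,h)\text{ and every }h'\in G(z'). \tag{10}$$

*Each subproblem satisfies the hypothesis of Lemma 3(ii).* Consider a pass through the loop that starts at a small pair $(z,h)$. Since $K_k$ is compact, there is $\bar z\in K_k$ with $\bar h:=\lambda(z-\bar z)\in G(\bar z)$. By (10), $\langle\bar h-h,\bar h\rangle\le0$. Thus $\|\bar h\|\le\|h\|$, and $(\bar z,\bar h)$ is small. Applying (10) to this pair gives

$$\langle\xi',z'-\bar z\rangle\ge\lambda\|z'-\bar z\|^2\qquad\text{whenever }\xi'\in G(z')+\lambda(z'-z). \tag{11}$$

So Algorithm 1 terminates, and (11) shows that $\|z^+-\bar z\|\le\zeta/\lambda$. Put $u=\lambda(z-z^+)$. The distance $d$ from the starting point of Algorithm 1 to $\bar z$ satisfies

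$$d\le\|z-h/\lambda-z^+\|+\|z^+-\bar z\|\le\frac{\|h-u\|+\zeta}{\lambda}. \tag{12}$$

*The residual decreases.* We have $h^+=\xi+u\in G(z^+)$, and (10) gives $2\langle h^+-h,u\rangle\le-\|u\|^2/M$. Therefore
$$\begin{aligned}\|h^+\|^2-\|h\|^2&=2\langle h^+-h,u\rangle+\|h^+-u\|^2-\|h-u\|^2\\&\le-\|u\|^2/M+\zeta^2-\|h-u\|^2.\end{aligned}$$
Since $M\ge2$ and $\|h\|>\mu s/2$,
$$\frac{\|u\|^2}M+\frac{\|h-u\|^2}2\ge\frac{\|h\|^2}{2M}\ge2\zeta^2.$$
Consequently,
$$\|h^+\|^2\le\|h\|^2-\zeta^2-\tfrac12\|h-u\|^2.$$
In particular, the new pair is small. Summing over the passes gives

$$\sum\big(\zeta^2+\tfrac12\|h-u\|^2\big)\le4\mu^2s^2=64M\zeta^2. \tag{13}$$

*Counting the steps.* By (13), there are at most $64M$ passes. From (12), (13) and $(a+b)^2\le\frac32a^2+3b^2$, we obtain $\sum d^2\le12s^2/M^2$. The radius $r$ in Lemma 3 satisfies
$$(s/r)^p=4\sqrt M\,\mu_0/\mu=4\sqrt M\,(M/2)^{(3p-1)/2}\le2M^{3p/2},$$
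so $s^2/r^2\le4M^3$. The number of tensor steps is therefore at most
$$64M+\frac{16s^2}{M^2r^2}\le128M.$$
The final pair is small, so $\|z-x_k\|\le9s$ and $g\in A_E(z)$. □

**Lemma 5.** *Suppose that (A2) holds and that (5) holds on $K_k$ with $44\kappa s\le1$. Then Steps 1–3 of iteration $k$ use at most $C\big(1+(L_ps^p/\epsilon)^\alpha\big)$ evaluations. They produce $g\in A_E(z)$ such that either*

*(a) $\|z-x_k\|\le s$ and $\|g\|\le\epsilon$, or*

*(b) $\|z-x_k\|>s$ and (7) holds with $y=x_k$ and $\xi=g$.*

**Proof of Lemma 5.** Step 3 is entered only when $\|z-x_k\|\le s$ and $\|g\|>\epsilon$.

On the first entry, $\mu=\mu_0$ after halving, and $\|g\|\le3L_ps^p=\mu s$. Hence $\|h\|\le2\mu s$. On a later entry, the preceding execution ended with $\|g+2\mu(z-x_k)\|\le\mu s$. Hence $\|h\|\le2\mu s$ and $\|g\|\le3\mu s$.

Thus Lemma 4 applies every time, and every value of $\mu$ used exceeds $\epsilon/(3s)$. The values of $M$ form a geometric progression with ratio $2^\alpha$ and are at most $2(9L_ps^p/\epsilon)^\alpha$. Summing them gives the cost bound.

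If the last pair has $\|z-x_k\|>s$ and comes from Step 1, it satisfies (7) as every tensor step does. If it comes from Step 3, it satisfies (7) with $\sigma=\mu$. □

**Theorem 1.** *Let $p\ge1$ and suppose that Assumption 1 holds. Define $\kappa$ by (8) and take $s=\min\{R,1/(44\kappa)\}$. Then Algorithm 2 returns an $\epsilon$-solution of (2) after at most*
$$C\,(1+\kappa R)^2\left[1+\Big(\frac{L_pR^p}{\epsilon}\Big)^{2/(3p-1)}\right]$$
*evaluations, all at points of $E$.*

**Proof of Theorem 1.** By Lemma 1, Lemma 5 applies at every iteration. For $z\in E$ we have $\langle\Omega(x^*),z-x^*\rangle\ge0$. Hence (A1) and the definition of $N_E$ give $\langle g,z-x^*\rangle\ge0$ for all $g\in A_E(z)$.

By Lemma 3(i), every execution of Step 4 reduces $\|x_k-x^*\|^2$ by at least $3s^2/4$. There are therefore at most $1+4R^2/(3s^2)\le C(1+\kappa R)^2$ iterations. Multiplying by the bound in Lemma 5 and using $s\le R$ completes the proof. □

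**Remark 1.** If $\|\Omega\|\ge\tau$ on $E$, Lemma 1(i) alone gives $\kappa=2L_1/\tau$. Theorem 1 then holds with this $\kappa$, and (A2) is needed only for $j\in\{1,p\}$.

## 4. Worst-Case Test Problems

This section shows that the exponent in Theorem 1 is sharp and that (A1) and (A4) are both needed. All problems here have

$$E=\mathbb R^n,\qquad x_0=0,\qquad L_1,\dots,L_p\le1,\qquad\text{and a zero }x^*\text{ with }\|x^*\|\le1. \tag{14}$$

For $p\ge3$, they satisfy (A2) and (A3).

We use the standard resisting oracle technique, as in [21]. Call a smooth map $G:\mathbb R^m\to\mathbb R^m$, $m\ge2$, a *chain with shift $\nu\ge0$* if it has two properties.

- (C1) Whenever $x_k=\dots=x_m=0$, there is a neighbourhood of $x$ on which $G-\nu I$ depends only on the first $k$ variables and its components after the $k$th vanish.
- (C2) Whenever $x_m=0$, we have $\|G(x)\|\ge1$.

Here subscripts denote coordinates.

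**Lemma 6.** *Let $G$ be a chain with a zero of norm at most $a$, and suppose that $2\epsilon a^j\sup\|D^jG\|\le1$ for $1\le j\le p$. For $U\in\mathbb R^{2m\times m}$ with orthonormal columns, set*
$$\Omega_U(x)=2\epsilon\big[UG(aU^Tx)+\nu a(I-UU^T)x\big].$$
*Then $\Omega_U$ satisfies (14). Every deterministic method that uses fewer than $m$ evaluations fails to find an $\epsilon$-solution for some $U$. Both statements also hold for the maps $(x,t)\mapsto(\Omega_U(x),t)$, whose Jacobians have norm $1$.*

**Proof of Lemma 6.** Property (C1) at the origin gives $\nu\le\|DG(0)\|$, and (14) follows by scaling.

We may assume that the method queries $x^1,\dots,x^{m-1}$ and outputs $x^m$. When $x^k$ is announced, choose the $k$th column $u_k$ of $U$ orthogonal to $x^1,\dots,x^k,u_1,\dots,u_{k-1}$. The coordinates $k,\dots,m$ of $U^Tx^k$ then vanish. By (C1), the restriction of $\Omega_U$ to a neighbourhood of $x^k$ is determined by $u_1,\dots,u_k$. Thus each query can be answered consistently with all later choices.

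Finally, (C2) gives $\|\Omega_U(x^m)\|\ge2\epsilon$. The extra coordinate $t$ reveals nothing about $U$. □

**Theorem 2.** *Let $p\ge1$ and let $\epsilon$ be sufficiently small. For each of the following classes of problems satisfying (14), there is a dimension in which every deterministic method of order $p$ needs, in the worst case, at least the stated number of evaluations to find an $\epsilon$-solution.*

*(a) Monotone maps satisfying (A4) with $\tau=1$: $\ c\,\epsilon^{-2/(3p-1)}$.*

*(b) Maps satisfying the Minty condition at $x^*$ and (A4) with $\tau=1$: $\ c\,\epsilon^{-2/p}$.*

*(c) Pseudomonotone maps: $\ c\,\epsilon^{-2/(3p-2)}/\log^2(1/\epsilon)$.*

Part (a) is the known monotone bound [6,8] with one coordinate added, and its construction follows [8,22]. Part (b) uses a simple chain in the style of [21]. The substantial part is (c).

**Proof of Theorem 2.** Fix a smooth nondecreasing function $\psi$ with $\psi=0$ on $(-\infty,0]$, $0<\psi<1$ on $(0,1)$, and $\psi=1$ on $[1,\infty)$. The passage from $G$ to $\Omega_U$ preserves monotonicity. When $\nu=0$, it also preserves pseudomonotonicity and the Minty condition. Adding the coordinate $t$ preserves monotonicity and the Minty condition, and we add it in (a) and (b) only.

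**(a)** Let $\Psi(t)=\int_{-\infty}^{t-1}\psi$, and set
$$G_1(x)=\frac{x_1-3m}{\sqrt m},\qquad G_i(x)=\frac{x_i-\Psi(x_{i-1})}{\sqrt m}\quad(i\ge2).$$
Since $0\le\Psi'\le1$, the map $\sqrt m\,G$ is the identity minus a nonexpansive map, so $G$ is monotone. Property (C1) holds with $\nu=m^{-1/2}$. Since $\Psi(t)\ge t-2$, the condition $x_m=0$ implies $\sum_iG_i(x)\le-\sqrt m$, which gives (C2).

The zero of $G$ has coordinates in $[0,3m]$, so we take $a=3m^{3/2}$. Then $a^j\|D^jG\|\le Cm^{(3j-1)/2}$, and Lemma 6 applies with $m=\lfloor c\epsilon^{-2/(3p-1)}\rfloor$.

**(b)** Set
$$G_1(x)=\psi(x_1-2)-1,\qquad G_i(x)=\psi(x_{i-1}-1)\big(\psi(x_i-2)-1\big)\quad(i\ge2).$$
The point $(3,\dots,3)$ is a zero, and $G_i(x)(x_i-3)\ge0$ gives the Minty condition. Property (C1) holds with $\nu=0$. If $x_m=0$, the first index $i$ with $x_i\le2$ has $G_i(x)=-1$, which gives (C2). With $a=3\sqrt m$, we have $a^j\|D^jG\|\le Cm^{j/2}$. Take $m=\lfloor c\epsilon^{-2/p}\rfloor$.

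**(c)** We build the unit normal field of a nested family of convex sets in which the coordinates become constrained one at a time.

*Construction.* Let $\omega(t)=\int_{-\infty}^te^r\psi(r)\,dr$. This function is convex and nondecreasing, vanishes for $t\le0$, and satisfies

$$\omega\le\omega'\le\omega+e,\qquad|\omega^{(j)}|\le C(1+\omega')\quad(1\le j\le p+1). \tag{15}$$

Put $\Delta=10\log m$ and $T=2m\Delta$, with $m$ so large that $T\le m^2$. Let $\varphi(t)=\min\{1,Te^{-|t|}\}$ for $|t|\le2\log T$, and $\varphi(t)=0$ otherwise. Define $b$ by the convolution $b'=\psi'*\varphi$ and $b(-\infty)=-1$. Its final value $\bar b$ lies in $[2\log T,2\log T+1]$.

The function $\log\max\{\varphi,1/T\}$ is $1$-Lipschitz, and $b^{(j)}=\psi^{(j)}*\varphi$. Therefore

$$0\le b'\le1,\qquad|b^{(j)}|\le C(b'+1/T)\quad(1\le j\le p). \tag{16}$$

Set $b_i(\theta)=b\big(\theta-(i-\frac12)\Delta\big)$. The support of $b_i'$ lies in the open interval $((i-1)\Delta,i\Delta)$. The function
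$$\Phi(x,\theta)=\theta+\sum_{i=1}^m\omega\big(b_i(\theta)-x_i\big)$$
is convex in $x$ and has $\partial_\theta\Phi\ge1$. Hence $\Phi(x,\theta(x))=2T$ defines a smooth function $\theta(x)$. Put
$$v_i(x)=\omega'\big(b_i(\theta(x))-x_i\big),\qquad\chi(\theta)=1-\psi(2\theta/T-1).$$
By (15), $v(x)\neq0$ when $\theta(x)<2T$. On that set, define
$$G(x)=-\chi(\theta(x))\,\frac{v(x)}{\|v(x)\|},$$
and let $G=0$ elsewhere. Since $\chi$ vanishes exactly on $[T,\infty)$, the map $G$ is smooth. At $(\bar b,\dots,\bar b)$ we have $\theta=2T$, so this point is a zero. We may take $a=C\sqrt m\log m$.

*Pseudomonotonicity.* Convexity of $\Phi(\cdot,\theta(x))$ gives

$$\langle v(x),y-x\rangle\ge2T-\Phi(y,\theta(x)), \tag{17}$$

and the right side has the sign of $\theta(y)-\theta(x)$. Suppose that $\langle G(x),x-y\rangle<0$. Then $\theta(x)<T$, and (17) forces $\theta(y)<\theta(x)$. Exchanging $x$ and $y$ in (17) gives $\langle G(y),x-y\rangle<0$. This is the contrapositive of (3).

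*The chain properties.* Suppose that $x_k=\dots=x_m=0$. Since $\omega(\bar b)\ge T^2-e>2T$, we have $\Phi(x,k\Delta)>2T$. Hence $\theta<k\Delta$ near $x$. For $i>k$, it follows that $b_i(\theta)=-1$ near $x$, so both $v_i$ and the $i$th term of $\Phi$ vanish there. This gives (C1) with $\nu=0$. For $k=m$ we get $\theta(x)<T/2$, so $\|G(x)\|=1$, which is (C2).

*Derivative bounds.* We claim that

$$\|D^jG\|\le CT^{j-1}\qquad(1\le j\le p). \tag{18}$$

It suffices to consider a point $\bar x$ with $\bar\theta=\theta(\bar x)\le T$. At this point, write
$$V=\|v\|,\qquad q_i=1+v_i,\qquad\phi=\partial_\theta\Phi=1+\sum_ib_i'v_i.$$
By (15), $\sum_iv_i\ge2T-\bar\theta\ge m$. Thus $V\ge\sqrt m$ and $\|q\|\le2V$.

If $\bar\theta<0$, then $\chi$ and all $b_i$ are locally constant. By (15), $\|D^jv\|\le CV$. The $l$th derivative of the map $v\mapsto v/\|v\|$ has norm at most $CV^{-l}$, so $\|D^jG(\bar x)\|\le C$.

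Now let $0\le\bar\theta\le T$. Then $V\le\sum_iv_i\le2T+em\le3T$. Introduce variables $(y,\vartheta)$ by
$$x=\bar x+y/V,\qquad\theta=\bar\theta+\vartheta/\phi,$$
and put $a_i=b_i(\theta)-x_i$. We bound the derivatives of orders $1,\dots,p$ with respect to $(y,\vartheta)$ at the origin.

At most one function $b_k$ is not constant near $\bar\theta$. For this index, (16) and $v_k\le3T$ give
$$q_k|b_k^{(j)}|\le C(1+v_k)(b_k'+1/T)\le C\phi.$$
Since also $1/V\le2/q_k$ and $\phi\ge1$, the derivatives of $a_k$ are bounded by $C/q_k$. By (15) and the chain rule, the derivatives of $\omega(a_k)$ and $\omega'(a_k)$ are bounded by $C$.

For every other index $i$, the $j$th derivative of $\omega(a_i)$ or $\omega'(a_i)$ in unit directions $y^1,\dots,y^j$ has absolute value at most $Cq_iV^{-j}|y^1_i|$. By the Cauchy–Schwarz inequality, these bounds sum to at most $C\|q\|V^{-j}\le C$.

Thus $\Phi$ and the vector $(\omega'(a_i))_i$ have derivatives bounded by $C$ at the origin, while $\partial_\vartheta\Phi=1$ there. Differentiating $\Phi=2T$ repeatedly shows, by induction on the order, that the implicit function $\vartheta(y)$ has derivatives bounded by $C$ at $0$. In the original variables,
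$$\|D^j\theta(\bar x)\|+\|D^jv(\bar x)\|\le CV^j\qquad(1\le j\le p).$$
By the chain rule, the $j$th derivative of $v/\|v\|$ is at most $CV^{j-1}$, and that of $\chi(\theta)$ is at most $CV^j/T$. Since $V\le3T$, the product rule gives (18).

*Choice of $m$.* By (18), for $1\le j\le p$,
$$a^j\|D^jG\|\le Cm^{(3p-2)/2}(\log m)^{2p-1}.$$
Because $2p-1\le3p-2$, Lemma 6 applies with $m=\lfloor c\epsilon^{-2/(3p-2)}/\log^2(1/\epsilon)\rfloor$. □

## 5. Application in Convex Constrained Equations

An $\epsilon$-solution of (2) need not be an approximate solution of (1), because a large value of $\Omega$ may be cancelled by a normal vector. We control this by enlarging the feasible set.

Suppose that (A1) holds, $\Omega(x^*)=0$, and a closed convex set $E'$ contains $\mathbb B(x^*,\rho)$. Let $g=\Omega(z)+v$ with $v\in N_{E'}(z)$. Testing the normal vector against that ball gives

$$\langle g,z-x^*\rangle\ge\langle v,z-x^*\rangle\ge\rho\|v\|. \tag{19}$$

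**Theorem 3.** *Suppose that (A1) and (A2) hold and that (1) has a solution within distance $R$ of $x_0\in E$. Suppose also that $\max\{\|\Omega\|,\|J\|\}\ge\tau>0$ on $\mathbb B(x_0,2R)$, and define $\kappa$ by (8). For $0<\epsilon\le L_1R$, a method of order $p$ finds an $\epsilon$-solution of (1) in at most*
$$C(1+\kappa R)^2\left[1+\Big(\frac{L_1L_pR^{p+1}}{\epsilon^2}\Big)^{2/(3p-1)}\right]$$
*evaluations. If $E=\mathbb R^n$, the bound of Theorem 1 holds.*

**Proof of Theorem 3.** Take $\rho=\epsilon/(2L_1)$ in general, and $\rho=R$ if $E=\mathbb R^n$. Set
$$E'=\big(E\cap\mathbb B(x_0,R)\big)+\mathbb B(0,\rho)\subset\mathbb B(x_0,2R).$$
Apply Theorem 1 on $E'$ with tolerance $\eta=\epsilon\rho/(8R)$. It gives $g=\Omega(z)+v$ with $v\in N_{E'}(z)$ and $\|g\|\le\eta$. Since $\|z-x^*\|\le3R$, inequality (19) yields
$$\|\Omega(z)\|\le\eta(1+3R/\rho)\le\epsilon/2.$$
If $E=\mathbb R^n$, return $z$. Otherwise return $P_E(z)$, for which $\|\Omega(P_E(z))\|\le\epsilon/2+L_1\rho=\epsilon$. □

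Lemma 1(ii) is useful even without nondegeneracy. Where $J$ is small, a plain projection step is already long. Where $J$ is large, (5) holds on a correspondingly large ball.

**Theorem 4.** *Let $p=2$. Suppose that (A1) and (A2) hold and that (1) has a solution $x^*$ within distance $R$ of $x_0\in E$. Put $H=\max\{L_2,\sqrt{L_1L_3}\}$. Then an $\epsilon$-solution of (1) can be found in at most*
$$C\Big(1+\frac{HR^2+L_1^2/H}{\epsilon}\Big)$$
*evaluations of $\Omega$ and $J$.*

**Proof of Theorem 4.** Let $s_0=\sqrt{\epsilon/H}$. We describe one iteration from a point $x\in E$ with $\|\Omega(x)\|>\epsilon$. Put $D=\|J(x)\|\le L_1$ and $s=D/(10^4H)$.

Suppose first that $s\le s_0$, and let $z=x-10^{-5}s_0\,\Omega(x)/\|\Omega(x)\|$. On the segment $[x,z]$ we have $\|J\|\le(10^4+1)Hs_0$, so $\|\Omega(z)-\Omega(x)\|\le\epsilon/2$. Hence (7) holds with $y=x$ and $\xi=\Omega(z)$. By Lemma 3(i), moving to $\Pi_E(x,z,\Omega(z))$ reduces $\|x-x^*\|^2$ by at least $cs_0^2$. This costs two evaluations.

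Suppose next that $s>s_0$. On $\mathbb B(x,10s)$ we have $D/2\le\|J\|\le2D$. By Lemma 1(ii), inequality (5) holds there with $\kappa=120H/D$, and $44\kappa s\le1$. Set
$$\rho=\frac{\epsilon}{4D}\le s,\qquad E'=E+\mathbb B(0,\rho),\qquad\eta=\frac{\epsilon\rho}{8s}.$$
Run Steps 1–3 of Algorithm 2 on $E'$ from $x$, with radius $s$ and tolerance $\eta$. Since $L_2s^2/\eta\le C(s/s_0)^4$, Lemma 5 bounds the cost by $C(s/s_0)^{8/5}\le Cs^2/s_0^2$. Write the result as $g=\Omega(z)+v$ with $v\in N_{E'}(z)$. There are three possibilities.

- If $\|z-x\|>s$, move to $\Pi_E(x,z,g)$. By (19) and Lemma 3(i), this reduces $\|x-x^*\|^2$ by at least $3s^2/4$.
- If $\|z-x\|\le s$ and $\|\Omega(z)\|\le\epsilon/2$, return $P_E(z)$. Both points lie in $\mathbb B(x,s)$, so $\|\Omega(P_E(z))\|\le\epsilon/2+2D\rho=\epsilon$.
- Otherwise, $\|g\|\le\eta\le\epsilon/8$ and $\|v\|\ge\epsilon/4$. By (19), $\langle g,x-x^*\rangle\ge\rho\epsilon/4-\eta s=\eta s$. Hence $g\ne0$, and moving to $P_E(x-sg/\|g\|)$ reduces $\|x-x^*\|^2$ by at least $s^2$.

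Every iteration except the last thus reduces $\|x-x^*\|^2$ by at least $cs_0^2$ per evaluation. Together these iterations cost at most $CR^2/s_0^2=CHR^2/\epsilon$. The last one costs at most $C(1+L_1^2/(H\epsilon))$. □

## 6. Conclusions

For sufficiently smooth nondegenerate maps, passing from monotonicity to pseudomonotonicity leaves the exponent $2/(3p-1)$ unchanged. For $p\ge3$ this exponent is optimal among deterministic methods. Such methods cannot attain it under the Minty condition alone, so the full pseudomonotonicity condition has algorithmic value beyond its use in convergence proofs. They also cannot attain it if the map and its Jacobian may vanish together.

The bounds count evaluations and assume that the constants are known. For $p\ge2$, the subproblems (6) need not be monotone, and we have not bounded their arithmetic cost. The results do not cover the nonsmooth compressive sensing map in [1], and we do not claim that Theorems 3 and 4 are optimal.

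Two questions are left open. The first is whether the Newton rate $O(\epsilon^{-2/5})$ holds under (A4) without a bound on the third derivative. The second is the exact exponent for degenerate pseudomonotone equations on $\mathbb R^n$ when $p\ge2$. Theorem 2(c) and Lemma 3 place it between $2/(3p-2)$ and $2/p$.
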